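# Anonymous Identification and Authentication: When the Adversary Does Not Know Who Is at the Door

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the secret key-based identification and authentication system of Kittichokechai and Caire, with finite-alphabet memoryless sources and separately enrolled users. An adversary holds the database and one noisy observation of a uniformly chosen visitor. We ask whether the system can recognize the visitor while the adversary cannot, and what this ignorance is worth against impersonation. We give a single-letter characterization of the tradeoff between identification, compression, leakage, key and anonymity rates. We also characterize the tradeoff in which key and anonymity rates are replaced by the exponent of the number of attempts needed to be accepted as any user. For degraded sources with unconstrained storage and leakage, this exponent is $I(X;Y)-\max\{R_I,I(X;Z)\}$, so identification rates $R_I$ up to $I(X;Z)$ cost no security. Both regions can be nonconvex. Finally, with unconstrained storage and leakage, we bound the false acceptance exponent of a single attempt. The bounds meet for degraded binary erasure sources, and near the identification capacity whenever $I(X;Y)>I(X;Z)$. Contrary to an earlier claim, this exponent can be larger or smaller than the optimal key rate.

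## I. Introduction

Consider a door guarded by a biometric system with $K$ enrolled users. At enrollment, the source sequence $X^n(w)$ of user $w$ is turned into a public template $M(w)$ and a secret key $S(w)$. Later a visitor $W$ arrives. From a measurement $Y^n$ and the database $\bar M=(M(1),\dots,M(K))$, the system must recover $W$ and $S(W)$. An adversary has a copy of $\bar M$ and takes its own measurement $Z^n$ of the visitor.

This model is due to Kittichokechai and Caire [1], who protect the source sequence and the key. The model contains a third secret, the index $W$ itself. To use $Z^n$, the adversary has to solve an identification problem of its own. We examine the consequences in two scenarios:

1) A passive adversary wants to link the visit to a record in the database. We require that no list of about $2^{n\Delta}$ suspects be likely to contain the visitor, and we ask how $\Delta$ trades off against the four rates of [1].

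2) An active adversary submits forged measurements and wins if one is accepted, under any name. We require that about $2^{nA}$ attempts be unlikely to suffice, and we ask for the largest $A$.

For an everyday picture, think of a burglar who finds a damaged key in the street. The key is useful only if he can also find the door that it fits. In a large town he may do better to throw it away and pick an arbitrary lock. The designer therefore wants templates that the system can match to $Y^n$ but the adversary cannot match to $Z^n$.

### Related Work

The identification capacity was found by Willems et al. [2], and its tradeoff with storage by Tuncel [3]. Ignatenko and Willems [4] added keys and privacy leakage, and Yachongka and Yagi [5] treated noisy enrollment. The closest work is [1], where the adversary observes the visitor. None of these works protects the visitor's identity.

For a single user and no side information, Willems and Ignatenko [6] showed that the false acceptance exponent equals the key rate. Theorem 2 of [1] asserts the same equality for the present model. Kang et al. [7] and Naghibi et al. [8] studied deception and guessing with side information about one known user. Attacks on any of many users appear in Durbet et al. [9] and Christiansen et al. [10], but not for an adversary that must match an observation to public helper data.

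Kazempour et al. [11] hide a user's identity from the verifier by distributing keys. Here the verifier must learn the identity. In database de-anonymization [12], the law of the records is given, whereas here it is designed. Our strongest form of anonymity resembles effective secrecy [13], and also covert key generation [14], where public messages must look independent of the warden's observation.

Our proofs borrow several tools: random binning in the form of Yassaee et al. [15], change of measure [16], [17], threshold bounds [18], and concentration of information densities [19]. The single-attempt bounds use Maurer's hypothesis testing argument [20] and a count of types like that in [21].

### Contribution and Organization

Section II determines the identification-compression-leakage-key-anonymity region for every finite-alphabet memoryless source (Theorem 1). The key rate region of [1] is its section $\Delta=0$. An example shows that any positive anonymity rate, however small, can cost a fixed amount of key rate.

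Section III determines the region for the active adversary in the same generality (Theorem 2). The key rate expression of [1] is the optimal attempt exponent when the adversary is told $W$. Otherwise the exponent can be strictly larger. This region can be nonconvex, so the converse cannot simply average over the code. It separates the enrollments that expose the visitor from those that hide the visitor. Theorem 3 then treats the single-attempt criterion of [1] and shows that [1, Theorem 2] fails in both directions. We do not determine the single-attempt exponent for all sources and rates.

*Notation:* Logarithms are to base 2, $[x]^+=\max\{x,0\}$, and $\|\cdot\|$ is total variation distance. An expression such as $P(Z^n|M)$ is a probability mass function evaluated at random arguments. "With high probability" means with probability tending to one as $n\to\infty$.

## II. Anonymous Identification/Authentication with a Privacy Constraint

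### A. Problem Formulation

Fix $P_{XYZ}$ on finite alphabets. The sequences $X^n(1),\dots,X^n(K)$ are independent, each i.i.d. according to $P_X$. The visitor $W$ is uniform on $[1:K]$ and independent of the enrollment. The pair $(Y^n,Z^n)$ is the output of the memoryless channel $P_{YZ|X}$ with input $X^n(W)$.

**Definition 1.** A code consists of independently operating stochastic encoders $X^n(w)\mapsto(M(w),S(w))\in\mathcal M\times\mathcal S$, which may depend on $w$, and a decoder $(\hat W,\hat S)=g(\bar M,Y^n)$.

**Definition 2.** A tuple $(R_I,R_C,L,R_S,\Delta)\in\mathbb R_+^5$ is *achievable* if there is a constant $c$ such that, for every $\delta>0$ and all large $n$, some code with $\log|\mathcal S|\le cn$ satisfies, for every $w$,

$$\mathbb P\big((\hat W,\hat S)\ne(w,S(w))\mid W=w\big)\le\delta,\tag{1}$$

$$\big|\tfrac1n\log K-R_I\big|\le\delta,\qquad \tfrac1n\log|\mathcal M|\le R_C+\delta,\tag{2}$$

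$$I(X^n(w);\bar M,Z^n\mid W=w)\le n(L+\delta),\tag{3}$$

$$H(S(w))\ge n(R_S-\delta),\qquad I(S(w);\bar M,Z^n\mid W=w)\le n\delta,\tag{4}$$

and, for every rule $\mathcal L$ that lists at most $2^{n(\Delta-\delta)}$ users,

$$\mathbb P\big(W\in\mathcal L(\bar M,Z^n)\big)\le\delta.\tag{5}$$

The set of achievable tuples is denoted by $\mathcal R_{\rm pas}$.

Conditions (1)–(4) are those of [1], with two adjustments. The constraint on $K$ is two-sided, since extra users could inflate the anonymity rate $\Delta$. The bound on $|\mathcal S|$, which Fano's inequality needs, is made explicit.

### B. Results

Call $(U,V)$ *admissible* if $U-V-X-(Y,Z)$ is a Markov chain, $|\mathcal U|\le|\mathcal X|+4$ and $|\mathcal V|\le(|\mathcal X|+4)(|\mathcal X|+2)$. Write

$$a=I(U;Y)-I(U;Z),\qquad b=I(V;Y|U)-I(V;Z|U),\tag{6}$$

so that $a+b=I(V;Y)-I(V;Z)$.

**Theorem 1.** *The region $\mathcal R_{\rm pas}$ consists of the tuples in $\mathbb R_+^5$ such that, for some admissible $(U,V)$,*

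$$R_I\le I(U;Y),\tag{7}$$

$$R_C\ge R_I+I(X;V|Y),\tag{8}$$

$$L\ge I(X;Z)+I(X;V|Y)+a,\tag{9}$$

$$R_S\le b,\qquad \Delta\le\min\{R_I,[a]^+\}.\tag{10}$$

*For tuples in the region with $\Delta=R_I>0$, the codes can be chosen so that, in addition,*
$$\max_w\|P_{\bar MZ^n|W=w}-P_{\bar M}P_{Z^n}\|\to0 .$$

**Remark 1 (Anonymous identification capacity).** With no constraint on the other rates, the largest $R_I$ compatible with full anonymity $\Delta=R_I$ is
$$\max_{P_{U|X}}\ I(U;Y)-I(U;Z).$$
This is the wiretap secrecy expression [22] with the input law fixed at $P_X$. At positive rates up to this value, the adversary cannot even tell whether the visitor is enrolled.

**Remark 2 (Two kinds of privacy).** Since $I(X;Y|U)=I(X;Y)-I(U;Y)$, and likewise for $Z$, (9) is the leakage bound of [1]. The same term $a$ appears in (9) and (10). Hence $\Delta>0$ forces $L\ge I(X;Z)+\Delta$. Templates that hide who the visitor is must leak about the source to an adversary that does know.

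*Proof of Theorem 1:* For any code, write $X^n=X^n(W)$, $S=S(W)$, $J=(W,M(W))$, and

$$\iota=\log\frac{P(Z^n|J)}{P(Z^n)},\qquad \Gamma=-\log P(S|J,Z^n)+[\log K-\iota]^+.\tag{11}$$

The two terms of $\Gamma$ are the costs of guessing the key and of finding the record.

**Lemma 1.** *Let $\pi(N)$ be the largest probability that a list of at most $N$ pairs, computed from $(\bar M,Z^n)$, contains $(W,S)$. For any encoders and all $N,t>0$,*
$$\mathbb P(\Gamma\le\log N-t)-2^{1-t}\le\pi(N)\le\mathbb P(\Gamma\le\log N+t)+2^{1-t}.$$

The proof is in Appendix A. With constant keys, the lemma concerns lists of users, and $\Gamma=[\log K-\iota]^+$. We always take $t=\sqrt n$.

**Achievability:** All users are enrolled by the following rule, which is constructed in Appendix B.

**Lemma 2.** *Let $U-V-X-(Y,Z)$ have finite alphabets, with $b\ge0$. Let $0\le R\le I(U;Y)$ and $0<\gamma<1$. There are stochastic maps $X^n\mapsto(M,G)$, with $\log|\mathcal G|\le cn$ for a constant $c$ independent of $\gamma$, such that for large $n$:*

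*(i) $\log|\mathcal M|\le n(R+I(X;V|Y)+5\gamma)$, and $G$ can be recovered from $(M,Y^n)$ with high probability. If $V=X$, so can $X^n$.*

*(ii) With high probability, each of the following holds to within $3\gamma$:*
$$\begin{aligned}\tfrac1n\log\tfrac{P(Y^n|M)}{P(Y^n)}&\approx R,&\tfrac1n\log\tfrac{P(Z^n|M)}{P(Z^n)}&\approx[R-a]^+,\\ -\tfrac1n\log P(G|M)&\approx I(V;Y)-R,&\quad-\tfrac1n\log P(G|M,Z^n)&\approx b+[a-R]^+.\end{aligned}$$

*(iii) Some function $S'$ of $G$ has $H(S')\ge n(b-3\gamma)$ and $I(S';M,Z^n)=o(n)$.*

*(iv) If $R+2\gamma<a$, then $\|P_{MZ^n}-P_MP_{Z^n}\|\to0$.*

*1) Enrollment:* Note that $b\ge R_S\ge0$. Take a small $\gamma<\delta/20$ and set

$$R=[R_I-3\gamma]^+,\qquad K=\lceil2^{n(R-4\gamma)}\rceil.\tag{12}$$

Enroll each user by Lemma 2, with key $S'$. Then (2) and (4) hold, since the other templates are independent of the visitor's variables.

*2) Identification/Authentication:* If $K>1$, the decoder looks for a unique $w$ with $P(Y^n|M(w))/P(Y^n)>K2^{\sqrt n}$. By (ii), the visitor passes this test with high probability. By Markov's inequality, each other user passes with probability at most $2^{-\sqrt n}/K$. The decoder then recovers $G$ by (i), which gives (1).

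*3) Information leakage:* The negative part of an information density has mean at most 1. Thus (ii) gives $I(M;Z^n)\ge n([R-a]^+-4\gamma)$, and
$$\begin{aligned}I(X^n;M,Z^n)&=nI(X;Z)+I(M;X^n)-I(M;Z^n)\\&\le n\big(I(X;Z)+I(X;V|Y)+\min\{a,R\}+9\gamma\big).\end{aligned}$$
This proves (3).

*4) Anonymity:* Condition (5) is vacuous if $\Delta=0$. In all cases, (ii) shows that with high probability

$$\log K-\iota\ge n(\min\{a,R\}-7\gamma).\tag{13}$$

For $\Delta>0$ the right side is at least $n(\Delta-10\gamma)$, and Lemma 1 gives (5). If $\Delta=R_I>0$ and $\gamma<R_I/3$, then $R+2\gamma<a$. Property (iv) then gives the last assertion of the theorem.

**Converse:** Fix $\delta<1/4$ and codes satisfying (1) and (2). Below, $\epsilon$ denotes any quantity that, for large $n$, is bounded by a function of $\delta$ vanishing as $\delta\to0$.

For use in Section III, we allow conditioning on an event $\mathcal E$ that is determined by $(J,S,X^n)$ and has probability at least $\sqrt\delta$. Tildes refer to the conditional law. Since $\tilde P\le\delta^{-1/2}P$, every marginal or conditional divergence of $\tilde P$ from $P$ is at most $d=\frac12\log\frac1\delta$. So for any variables $\Theta,\Psi$ we have $\tilde H(\Theta|\Psi)\ge\tilde{\mathbb E}[-\log P(\Theta|\Psi)]-d$. For bounded $\alpha$ it follows that

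$$\tilde{\mathbb P}\big(-\log P(\Theta|\Psi)\ge n\alpha\big)\ge1-\epsilon\quad\Longrightarrow\quad\tilde H(\Theta|\Psi)\ge n(\alpha-\epsilon).\tag{14}$$

**Lemma 3.** *Suppose that $\tilde H(X^n|J,Z^n)\ge n(H(X)-L-\epsilon)$. Then $\tilde H(Z^n)=nH(Z)+o(n)$, and some admissible $(U,V)$ satisfies (7)–(9) to within $\epsilon$, together with*

$$\tilde H(S|J,Z^n)\le n(b+\epsilon),\tag{15}$$

$$\log K-\tilde I(J;Z^n)\le n(a+\epsilon),\tag{16}$$

$$\tilde H(S|J)\le n(I(V;Y)-R_I+\epsilon).\tag{17}$$

The proof is in Appendix C. Here we take $\mathcal E$ to be the whole space. Averaging (3) over $w$ gives the hypothesis of the lemma. Averaging (4) gives $H(S|J,Z^n)\ge n(R_S-2\delta)$, so $R_S\le b+\epsilon$.

Suppose $\Delta>0$, and let $\delta<\Delta/2$. The list of all users must be too long for (5) to apply to it, so $\Delta\le R_I+2\delta$. By Lemma 1 with constant keys, $\log K-\iota>n(\Delta-2\delta)$ with probability at least $1-2\delta$. Since $-\frac1n\log P(Z^n)\to H(Z)$ in probability, we have
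$$-\log P(Z^n|J)\ge n(\Delta+H(Z)-3\delta)-\log K$$
with probability at least $1-3\delta$. Now (14) and (16) give $\Delta\le a+\epsilon$. The set of admissible laws is compact, so letting $\delta\to0$ finishes the proof. ∎

### C. Binary Examples

*1) Degraded erasures.* As in [1], let $X$ be a fair bit, let $Y$ be $X$ erased with probability $p<1$, and let $Z$ be $Y$ erased with probability $q\in(0,1)$. Put $u=I(U;X)$ and $v=I(V;X)$. Erasure test channels attain every pair $0\le u\le v\le1$. The region is the union over these pairs of
$$R_I\le(1-p)u,\qquad R_C\ge R_I+pv,\qquad L\ge(1-p)(1-q+qu)+pv,$$
$$R_S\le q(1-p)(v-u),\qquad\Delta\le\min\{R_I,\,q(1-p)u\}.$$
Full anonymity lowers the identification capacity from $1-p$ to $q(1-p)$.

*2) Two features.* Let $X=(X_1,X_2)$ be two independent fair bits. The system sees $X_1$, and sees $X_2$ erased with probability $1/4$. The adversary sees $X_2$, and sees $X_1$ erased with probability $3/4$. Appendix E shows that (7) implies

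$$b\le\tfrac34\big(\tfrac74-R_I\big),\qquad\min\{a+b,\ I(V;Y)-R_I\}\le\tfrac{13}{16}-\tfrac14R_I.\tag{18}$$

Fix $R_I=3/4$ and leave $R_C$ and $L$ unconstrained. The choice $(U,V)=(X_2,X)$ gives $(R_S,\Delta)=(3/4,0)$, and $U=V=X_1$ gives $(0,3/4)$. However, $\Delta>0$ requires $a>0$. Then $b\le\min\{a+b,I(V;Y)-R_I\}\le5/8$. So the optimal key rate drops by at least $1/8$ as soon as $\Delta$ is positive, and $\mathcal R_{\rm pas}$ is not convex.

## III. Secure Identification/Authentication with an Unknown Visitor

### A. Problem Formulation

A forged sequence $\tilde y^n$ is *accepted* if $g(\bar M,\tilde y^n)=(w,S(w))$ for some $w$. Let $\mathrm{FAP}(N)$ be the largest probability of at least one acceptance among at most $N$ sequences computed from $(\bar M,Z^n)$. Feedback on rejections would not help, since the attack ends at the first acceptance. The maximum false acceptance probability of [1], for a uniform visitor, is $\mathrm{FAP}(1)$.

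**Definition 3.** The region $\mathcal R_{\rm act}$ is the set of tuples $(R_I,R_C,L,A)\in\mathbb R_+^4$ that are achievable as in Definition 2, with (4) and (5) replaced by
$$\mathrm{FAP}(2^{n(A-\delta)})\le\delta.$$
We call $A$ the *attempt exponent*.

**Definition 4.** The *single-attempt exponent* $E^*(R_I)$ is the supremum of the values $E$ that are achievable for some $R_C$ and $L$ when (4) and (5) are replaced by $\mathrm{FAP}(1)\le2^{-n(E-\delta)}$.

### B. Results

**Theorem 2.** *The region $\mathcal R_{\rm act}$ consists of the tuples in $\mathbb R_+^4$ that, for some admissible $(U,V)$, satisfy (7)–(9) and*

$$A\le\min\big\{I(V;Y)-R_I,\ \ b+[a]^+\big\}.\tag{19}$$

*If the adversary is also given $W$, the same statement holds with $A\le b$ in place of (19).*

**Remark 3 (The value of anonymity).** The first term in (19) is the cost of ignoring $Z^n$ and attacking an arbitrary record. The second is the cost of attacking the visitor. If $X-Y-Z$ is a Markov chain, then $a\ge0$ and $a+b=I(V;Y|Z)\le I(X;Y|Z)$. With $R_C$ and $L$ unconstrained, $U=V=X$ is therefore optimal, and for $R_I\le I(X;Y)$ the largest attempt exponent is
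$$I(X;Y)-\max\{R_I,\ I(X;Z)\}.$$
The system pays only the larger of the identification rate and the adversary's information.

For a single attempt, define
$$E_-=\min_{Q_{XZ}:\,Q_X=P_X}\Big\{D(Q_{XZ}\|P_{XZ})+[H_Q(X|Z)-H(X|Y)]^+\Big\},\qquad E_+=\min_{P_{\tilde Y|Z}}D(P_{XY}\|P_{X\tilde Y}),$$
where $X-Z-\tilde Y$ is a Markov chain and $\tilde Y$ takes values in $\mathcal Y$.

**Theorem 3.** *For $0\le R_I\le I(X;Y)$,*
$$\min\{I(X;Y)-R_I,\,E_-\}\le E^*(R_I)\le\min\{I(X;Y)-R_I,\,E_+\}.$$
*If $I(X;Y)>I(X;Z)$, then $E_->0$, and $E^*(R_I)=I(X;Y)-R_I$ whenever $R_I\ge I(X;Y)-E_-$.*

**Remark 4 (Relation to the key rate).** Theorem 2 of [1] implies that $E^*(R_I)$ is the maximum of $b$ subject to (7). Its converse uses an attack that depends on the value of $W$. That attack is available if the criterion is taken in the worst case over fixed $W$, but not for a random, unknown visitor.

The difference is not exceptional. Suppose that $I(X;Y)>I(X;Z)$ and that each of $P_{Y|X}$ and $P_{Z|X}$ has pairwise distinct rows. We have
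$$b=I(X;Y)-I(U;Y)-I(X;Y|V)-I(V;Z|U).$$
Under (7), this equals $I(X;Y)-R_I$ only if the last two terms vanish. Then $V$ determines $X$, hence $U$ does too, and $b=0$. For every such source, $E^*(R_I)$ thus strictly exceeds the optimal key rate at all rates slightly below $I(X;Y)$. Section III-C shows that the opposite inequality also occurs.

*Proof of Theorem 2:*

**Achievability:** If $b<0$, then (19) forces $a>0$. Replacing $U$ by $V$ then preserves (7)–(9) and (19) and makes $b=0$. So assume $b\ge0$.

Use Lemma 2, the parameters (12) and the decoder of Section II. Exponentially many records may include some with an easily guessed key, so we lock those. Set
$$S(w)=\begin{cases}G(w)&\text{if }P(G(w)|M(w))\le2^{-n(A-3\gamma)},\\ \perp&\text{otherwise,}\end{cases}$$
where the decoder never outputs $\perp$. By (ii) and (19), a given user is locked with vanishing probability. Hence (1)–(3) hold as before.

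Each forged sequence decodes to one pair $(w,s)$ with $s\ne\perp$. If $w\ne W$, the law of $S(w)$ given $(W,\bar M,Z^n)$ is its law given $M(w)$. Acceptance as someone other than the visitor therefore has total probability at most $2^{n(A-\delta)}2^{-n(A-3\gamma)}\to0$.

Acceptance as the visitor requires that one of the pairs be $(W,G(W))$. Apply Lemma 1 with $G$ as the key. By (ii) and (13), with high probability
$$\tfrac1n\Gamma\ge b+[a-R]^++[\min\{a,R\}]^+-10\gamma=b+[a]^+-10\gamma\ge A-10\gamma.$$
So this probability also vanishes.

**Converse:** Put $N=2^{n(A-\delta)}$. Call a pair *reachable* if it equals $g(\bar M,y^n)$ for some $y^n$. The adversary can make the decoder output any reachable pair. The law of $(\bar M,S(w))$ does not depend on $W$, so by (1) each pair $(w,S(w))$ is reachable with probability at least $1-\delta$. The same is then true of $(W,S)$. It follows that $\pi(N)\le2\delta$.

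The adversary can also fix $w$ and try all keys of probability at least $1/N$ given $M(w)$. Hence $\mathbb P\big(P(S(w)|M(w))\ge1/N\big)\le2\delta$ for every $w$. Together with Lemma 1, these facts show that, outside an event of probability $5\delta$,

$$-\log P(S|J)\ge n(A-\delta),\qquad\Gamma\ge n(A-2\delta).\tag{20}$$

We would like to split according to the sign of $\log K-\iota$. Conditioning on that sign would disturb the memoryless channel. The next lemma, proved in Appendix D, lets us split according to the enrollment instead.

**Lemma 4.** *For any sequence of codes there are functions $\bar\iota(J,X^n)$ such that $(\iota-\bar\iota)/n\to0$ in probability.*

Define the *exposed* event $\mathcal E_1=\{\bar\iota\ge\log K\}$ and the *hidden* event $\mathcal E_2=\{\bar\iota<\log K\}$. By (3),
$$\sum_{i=1}^2\mathbb P(\mathcal E_i)H(X^n|J,Z^n,\mathcal E_i)\ge n(H(X)-L-\delta)-1.$$
If both events have probability at least $\sqrt\delta$, let $\mathcal E$ be the one with the larger conditional entropy. Otherwise let $\mathcal E$ be the more probable one; the other contributes at most $n\sqrt\delta\log|\mathcal X|$ to the sum. In either case Lemma 3 applies to $\mathcal E$ and supplies a pair $(U,V)$.

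With $\tilde P$-probability at least $1-6\sqrt\delta$, both (20) and $|\iota-\bar\iota|\le n\delta$ hold. The first inequality in (20), with (14) and (17), gives $A\le I(V;Y)-R_I+\epsilon$. For the second there are two cases.

- If $\mathcal E=\mathcal E_1$, then $[\log K-\iota]^+\le n\delta$, so $-\log P(S|J,Z^n)\ge n(A-3\delta)$. By (14) and (15), $A\le b+\epsilon$.

- If $\mathcal E=\mathcal E_2$, then $[\log K-\iota]^+\le\log K-\iota+n\delta$, so
$$-\log P(S,Z^n|J)\ge n(A-3\delta)-\log K-\log P(Z^n).$$
Under $\tilde P$ we still have $-\frac1n\log P(Z^n)\to H(Z)$ in probability. Hence (14) gives
$$\tilde H(S|J,Z^n)+\log K-\tilde I(J;Z^n)\ge n(A-\epsilon).$$
By (15) and (16), $A\le a+b+\epsilon$.

In both cases $A\le b+[a]^++\epsilon$. Letting $\delta\to0$ and using compactness proves (19).

**Adversary given $W$:** Suppose $A\le b$. By (7), $b\le I(V;Y)-R_I$, so the same code applies and the bound for other users is unchanged. By (ii), $P(G(W)|J,Z^n)\le2^{-n(b-3\gamma)}$ with high probability, so $N$ guesses of the visitor's key succeed with vanishing probability. Conversely, the adversary can try all keys of probability at least $1/N$ given $(J,Z^n)$. Thus $-\log P(S|J,Z^n)\ge n(A-\delta)$ with probability at least $1-2\delta$. Then (14) and Lemma 3, without conditioning, give $A\le b+\epsilon$. ∎

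*Proof of Theorem 3:*

**Achievability:** Use Lemma 2 with $U=V=X$, the parameters (12) and the decoder of Section II. Then $|\mathcal M|/K\le2^{n(H(X|Y)+9\gamma)}$. Set $S(w)=X^n(w)$ if the type of $X^n(w)$ is within $\gamma$ of $P_X$ and $P(M(w))\ge2^{-n\gamma}/|\mathcal M|$. Otherwise set $S(w)=\perp$. Locking has vanishing probability, so (1) holds. For all $m$ and $x^n$,

$$\mathbb P(S(w)=x^n\mid M(w)=m)\le2^{n\gamma}|\mathcal M|P(x^n),\tag{21}$$

and the left side is zero for atypical $x^n$. So acceptance as a user other than the visitor has probability at most $2^{-n(I(X;Y)-R_I-O(\gamma))}$.

An attack assigns one pair $(w,x^n)$ to each $(\bar m,z^n)$. By (21),
$$\mathbb P(W=w,S=x^n,\bar M=\bar m,Z^n=z^n)\le2^{n(H(X|Y)+10\gamma)}P(\bar m)P(x^n,z^n).$$
Sum over the $(\bar m,z^n)$ for which $(x^n,z^n)$ has joint type $Q$. At most $2^{nH(Q_Z)}$ sequences $z^n$ occur, and $P(x^n,z^n)=2^{-n(H(Q)+D(Q\|P_{XZ}))}$. The sum is therefore at most
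$$2^{-n(D(Q\|P_{XZ})+H_Q(X|Z)-H(X|Y)-10\gamma)}.$$
It is also at most the probability that $(X^n,Z^n)$ has type $Q$, which is at most $2^{-nD(Q\|P_{XZ})}$. There are polynomially many types, and $Q_X$ is within $\gamma$ of $P_X$. Letting $\gamma\to0$ gives the lower bound.

The minimum defining $E_-$ is attained. It is zero only if $Q=P_{XZ}$ and $H(X|Z)\le H(X|Y)$, which proves the positivity claim.

**Converse:** Since $\mathrm{FAP}(N)\le N\cdot\mathrm{FAP}(1)$, every achievable $E$ is an achievable attempt exponent. Theorem 2 gives $E\le I(X;Y)-R_I$.

Next, let the adversary pass $Z^n$ through a memoryless channel attaining $E_+$ and submit the output $\tilde Y^n$. The divergence between the laws of $(W,\bar M,S,X^n,Y^n)$ and $(W,\bar M,S,X^n,\tilde Y^n)$ is $nE_+$. The decoder returns $(W,S)$ with probability at least $1-\delta$ under the first law. It does so with probability at most $\mathrm{FAP}(1)$ under the second, because a randomized attack is a mixture of deterministic ones. Data processing gives $(1-\delta)\log(1/\mathrm{FAP}(1))\le nE_++1$, so $E\le E_+$. ∎

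### C. Binary Examples

We return to the sources of Section II-C, with $R_C$ and $L$ unconstrained.

*1) Degraded erasures.* For $R_I\le1-p$, the optimal key rate is $q(1-p-R_I)$. This is also the attempt exponent against an adversary given $W$. For an unknown visitor the attempt exponent is $\min\{1-p-R_I,\ q(1-p)\}$, which is strictly larger whenever $0<R_I<1-p$.

Let $r=p+(1-p)q$ be the erasure probability of $Z$. Appendix E shows that the bounds of Theorem 3 meet, with

$$E_-=E_+=\begin{cases}\log\frac2{2-r}-p,&p\le\frac r{2-r},\\[3pt] d_2(p\|r),&\text{otherwise,}\end{cases}\tag{22}$$

where $d_2$ is the binary divergence. For $p=0$ and $q=1/2$ we obtain:

| | $R_I=0$ | $R_I=1/2$ |
|---|---|---|
| Optimal key rate | $1/2$ | $1/4$ |
| Attempt exponent | $1/2$ | $1/2$ |
| Single-attempt exponent | $\log\frac43\approx0.415$ | $\log\frac43\approx0.415$ |

The column $R_I=1/2$ contradicts the converse part of [1, Theorem 2] for a uniform unknown visitor. The column $R_I=0$ contradicts its direct part, whatever is assumed about $W$, $K$ or $|\mathcal S|$. Indeed, filling the erasures in $Z^n$ with coin flips reproduces $Y^n$ with probability $(3/4)^n$.

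*2) Two features.* The choice $(U,V)=(X_2,X)$ achieves $(R_I,A)=(3/4,3/4)$, and $U=V=X$ achieves $(5/4,1/2)$. Their midpoint is $(1,5/8)$. At $R_I=1$, however, (18) and (19) give $A\le9/16$ for either sign of $a$. Hence $\mathcal R_{\rm act}$ is not convex. Time sharing fails because the exposed part of the block helps the adversary to find the record for the hidden part.

## IV. Conclusion

We treated the visitor's identity as a secret in the model of [1], with finite-alphabet memoryless sources and one observed visit by a uniform user. We found how far it can be hidden, and how much hiding it raises the number of attempts needed for impersonation. Both answers involve the first-layer advantage $I(U;Y)-I(U;Z)$, which does not contribute to the key rate. The key rate alone therefore does not measure the resistance of a multi-user system to impersonation. The single-attempt exponent remains undetermined where the bounds of Theorem 3 differ, and under storage or leakage constraints.

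## Appendix A: Proof of Lemma 1

The joint law factors as
$$P(w,s,\bar m,z^n)=\tfrac1KP(\bar m)\,P(s,z^n|w,m_w).$$
By (11), $\Gamma\le\theta$ holds exactly when both of the following hold:

$$P(s|w,m_w,z^n)\ge2^{-\theta},\qquad P(s,z^n|w,m_w)\ge2^{-\theta}KP(z^n).\tag{23}$$

For the upper bound, take $\theta=\log N+t$. Listed pairs that violate the first inequality contribute at most $\sum_{w,\bar m,z^n}P(w,\bar m,z^n)N2^{-\theta}=2^{-t}$. Listed pairs that violate the second contribute at most $\sum_{\bar m,z^n}P(\bar m)P(z^n)N2^{-\theta}=2^{-t}$. The rest contribute at most $\mathbb P(\Gamma\le\theta)$.

For the lower bound, take $\theta=\log N-t$. List all pairs satisfying (23) if there are at most $N$ of them. At most $2^\theta$ such pairs have $w=W$. Given $W\ne w$, the variables $M(w)$ and $Z^n$ are independent. By the second inequality, the expected number of such pairs with index $w$ is then at most
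$$\sum_{m_w,z^n,s}P(m_w)P(z^n)\,\frac{2^\theta P(s,z^n|w,m_w)}{KP(z^n)}=\frac{2^\theta}K.$$
The expected total is at most $2^{\theta+1}$. So the total exceeds $N$ with probability at most $2^{1-t}$. ∎

## Appendix B: Proof of Lemma 2

We use [15, Theorem 1]. Suppose that several components of an i.i.d. source are binned independently and uniformly at random. Suppose also that, for each nonempty set of bin indices, the total rate is less than the joint entropy of the corresponding components given a further component $\Omega$. Then the indices are asymptotically uniform and independent of $\Omega^n$, in total variation averaged over the binning.

*Binning.* Replace $U$ by $(U,N_1)$ and $V$ by $(V,U,N_1,N_2)$, where $N_1,N_2$ are independent fair bits. No mutual information in the lemma changes. Now $U$ is a function of $V$, and $H(U|X)$ and $H(V|U,X)$ are at least 1. Let $(U^n,V^n,X^n,Y^n,Z^n)$ be i.i.d., and assign the following independent random bin indices, rounding the numbers of bins up.

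| Index | Function of | Rate |
|---|---|---|
| $F_1$ | $U^n$ | $H(U\mid X)-\gamma$ |
| $M_1$ | $U^n$ | $R+I(X;U\mid Y)+2\gamma$ |
| $F_2$ | $V^n$ | $H(V\mid U,X)-\gamma$ |
| $M_2$ | $V^n$ | $I(X;V\mid U,Y)+2\gamma$ |
| $S'$ | $V^n$ | $[b-2\gamma]^+$ |

Put $G=V^n$, $F=(F_1,F_2)$, $M=(M_1,M_2)$, $B_i=(F_i,M_i)$ and $B=(B_1,B_2)$. The rates of $B_1$ and $B_2$ are
$$r_1=H(U|Y)+R+\gamma,\qquad r_2=H(V|U,Y)+\gamma.$$
Let $P^*$ be the joint law for a given binning. Until the last step, limits are averaged over the binning.

By the Slepian–Wolf random binning argument [22], $G$ is recoverable from $(B,Y^n)$. Since $a=H(U|Z)-H(U|Y)$ and $b=H(V|U,Z)-H(V|U,Y)\ge0$, the theorem quoted above gives three asymptotic statements:

- $F$ is uniform and independent of $X^n$.
- If $b>2\gamma$, then $(B_2,S')$ is uniform and independent of $(U^n,Z^n)$. Hence $S'$ is uniform and independent of $(B,Z^n)$. If $b\le2\gamma$, then $S'$ is constant.
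- If $R+2\gamma<a$, then $B$ is uniform and independent of $Z^n$.

*Information densities.* For $\Omega\in\{\emptyset,Y,Z\}$ we claim that, in probability,

$$-\tfrac1n\log P^*(B|\Omega^n)\to h_\Omega=\min\{H(V|\Omega),\ H(U|\Omega)+r_2,\ r_1+r_2\}.\tag{24}$$

For fixed $(v^n,\omega^n)$, the mean of $P^*(B(v^n)|\omega^n)$ over the binning is at most
$$P(v^n|\omega^n)+2^{-nr_2}P(u^n|\omega^n)+2^{-n(r_1+r_2)}.$$
Markov's inequality and the law of large numbers give the lower bound in (24). For the upper bound, note that $P^*(B|\Omega^n)$ is at least $P(V^n|\Omega^n)$ and at least $P(U^n|\Omega^n)P^*(B_2|U^n,\Omega^n)$. A variable with $k$ values has conditional probability below $1/(nk)$ with probability at most $1/n$. Applying this to $B_2$ and to $B$ proves (24).

Subtracting $H(V|Y)$ from $h_\emptyset$, $h_Y$ and $h_Z$ leaves
$$\min\{I(V;Y),\,I(U;Y)+\gamma,\,R+2\gamma\},\qquad0,\qquad\min\{a+b,\,a+\gamma,\,R+2\gamma\}.$$
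These exceed $R$, $0$ and $\min\{a,R\}$, respectively, by amounts in $[0,2\gamma]$. With $B$ in place of $M$, the four quantities in (ii) converge to
$$h_\emptyset-h_Y,\qquad h_\emptyset-h_Z,\qquad H(V)-h_\emptyset,\qquad H(V|Z)-h_Z.$$
Each is within $2\gamma$ of the value stated in (ii).

*Removing $F$.* Under a second law $P'$, let $F$ be uniform and independent of $(X^n,Y^n,Z^n)$. Draw $G$ from $P^*(\cdot|X^n,F)$, arbitrarily where this is undefined, and let $M$ and $S'$ be its bin indices. The first statement above gives $\|P'-P^*\|\to0$.

For any variable $\Theta$, the ratio $P'(\Theta)/P^*(\Theta)$ lies in $[1/2,2]$ except with $P'$-probability at most $3\|P'-P^*\|$. So all the preceding conclusions, including those on densities, hold under $P'$. They say that finitely many nonnegative quantities, namely failure probabilities and variation distances given $F$, have vanishing mean over the binning and $F$. Fix a binning and a value of $F$ for which their sum is at most its mean. This leaves the law of $(X^n,Y^n,Z^n)$ unchanged and gives (i), (ii) and (iv). Continuity of entropy in total variation gives (iii), since $S'$ takes $2^{O(n)}$ values. ∎

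## Appendix C: Proof of Lemma 3

Under $\tilde P$ the channel is still memoryless, and $(J,S)-X^n-(Y^n,Z^n)$ is a Markov chain. Given $W$, the other users' templates remain independent of the visitor's variables.

Let $\tau$ be an independent uniform index in $[1:n]$. Then $D(\tilde P_{X_\tau}\|P_X)\le d/n\to0$. For any subcollection $\Omega$ of $(X,Y,Z)$,
$$\tilde H(\Omega^n)=-n\tilde{\mathbb E}\log P_\Omega(\Omega_\tau)-D(\tilde P_{\Omega^n}\|P_\Omega^n)=nH(\Omega)+o(n).$$

As in [1], take $U=(\tau,J,Y_{\tau+1}^n,Z^{\tau-1})$ and $V=(U,S)$, so that $U-V-X_\tau-(Y_\tau,Z_\tau)$. Up to terms $o(n)$,

$$\tilde I(J;Y^n)\le nI(U;Y),\qquad\tilde I(J,S;Y^n)\le nI(V;Y),\tag{25}$$

$$\tilde I(J;Y^n)-\tilde I(J;Z^n)=na,\qquad\tilde I(J,S;Y^n)-\tilde I(J,S;Z^n)=n(a+b),\tag{26}$$

$$\tilde I(J,S;X^n|Y^n)\ge nI(X;V|Y).\tag{27}$$

Here (25) follows from the chain rule. For (26), telescope
$$\tilde H(Z^n|J)-\tilde H(Y^n|J)=\sum_{i=1}^n\big[\tilde H(Z^i,Y_{i+1}^n|J)-\tilde H(Z^{i-1},Y_i^n|J)\big]=n\big[\tilde H(Z_\tau|U)-\tilde H(Y_\tau|U)\big],$$
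and do the same with $(J,S)$ and $V$. For (27), memorylessness gives
$$\tilde H(X^n|J,S,Y^n)=\sum_{i=1}^n\tilde H(X_i|J,S,Y^n,X^{i-1},Z^{i-1})\le n\tilde H(X_\tau|V,Y_\tau).$$

The support lemma, applied as in [1, Appendix C], reduces the alphabets of $U$ and $V$ to admissible sizes. It preserves the Markov chain, the law of $X_\tau$, and $H(Y|U)$, $H(Z|U)$, $H(Y|V)$, $H(Z|V)$, $H(X,Y|V)$. Then replace $\tilde P_{X_\tau}$ by $P_X$, keeping $P_{UV|X}$. By uniform continuity, (25)–(27) remain valid up to $o(n)$.

The error probability under $\tilde P$ is at most $\sqrt\delta$. Fano's inequality gives $\tilde H(W,S|\bar M,Y^n)\le n\epsilon$, and hence $\tilde H(S|J,Y^n)\le n\epsilon$. Since $\tilde H(W|\bar M)\ge\log K-d$, it also gives

$$\log K\le\tilde I(W;Y^n|\bar M)+n\epsilon\le\tilde I(J;Y^n)+n\epsilon.\tag{28}$$

With (25) and (26), this proves (7) to within $\epsilon$, and (16). Next, by (27),

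$$\tilde I(J;X^n)=\tilde I(J;Y^n)+\tilde I(J;X^n|Y^n)\ge\tilde I(J;Y^n)+nI(X;V|Y)-n\epsilon.\tag{29}$$

We have $\tilde I(J;X^n)\le\tilde I(W;X^n)+\log|\mathcal M|\le d+\log|\mathcal M|$, so (28) and (29) give (8). By hypothesis,
$$n(L+\epsilon)\ge\tilde I(X^n;J,Z^n)=\tilde I(X^n;Z^n)+\tilde I(J;X^n)-\tilde I(J;Z^n),$$
so (26) and (29) give (9). Finally,
$$\tilde H(S|J,Z^n)\le\tilde I(S;Y^n|J)-\tilde I(S;Z^n|J)+n\epsilon,\qquad\tilde H(S|J)\le\tilde I(J,S;Y^n)-\tilde I(J;Y^n)+n\epsilon.$$
The first inequality and (26) give (15). The second, with (25) and (28), gives (17). ∎

## Appendix D: Proof of Lemma 4

Define
$$P'(z|x)=\big(1-\tfrac1n\big)P_{Z|X}(z|x)+\frac1{n|\mathcal Z|},\qquad P'(z^n|j)=\sum_{x^n}P(x^n|j)\prod_{i=1}^nP'(z_i|x_i).$$
For $n\ge2$, the ratio $P'(Z^n|J)/P(Z^n|J)$ is at least $1/4$ and has mean at most 1. Its logarithm is therefore bounded in probability.

Changing one coordinate of $z^n$ changes $\log P'(z^n|j)$ by at most $\log(n|\mathcal Z|)$. Given $(J,X^n)$, the coordinates of $Z^n$ are independent. By the Efron–Stein inequality, the conditional variance of $\log P'(Z^n|J)$ is at most $n\log^2(n|\mathcal Z|)$. Put
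$$\bar\iota=\mathbb E[\log P'(Z^n|J)\mid J,X^n]+nH(Z).$$
The lemma follows from Chebyshev's inequality and the law of large numbers for $\log P(Z^n)$. ∎

## Appendix E: Proofs for the Binary Examples

*Proof of (18).* Let $\beta=I(V;X_2|X_1)$. Then
$$I(V;Y)=I(V;X)-\tfrac14\beta,\qquad I(V;Z)=I(V;X)-\tfrac34I(V;X_1|X_2).$$
Hence $a+b\le\frac34-\frac14\beta$ and $I(V;Y)-R_I\le1+\frac34\beta-R_I$. Averaging these with weights $\frac34$ and $\frac14$ gives the second bound. The same identities conditioned on $U$ give $b\le\frac34H(X_1|U)$. Since $R_I\le I(U;Y)\le\frac74-H(X_1|U)$, the first bound follows.

*Proof of (22).* We have $D(Q\|P_{XZ})+H_Q(X|Z)=-H(Q_Z)-\mathbb E_Q\log P_{XZ}(X,Z)$. So the objective defining $E_-$ is a maximum of two convex functions of $Q$. It is invariant under exchanging the two bit values, and it is finite only if $Q_{Z|X}$ never flips a bit. A symmetric erasure channel is therefore optimal, and
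$$E_-=\min_{0\le\rho\le1}\big\{d_2(\rho\|r)+[\rho-p]^+\big\}.$$
The minimum is at $\rho=\max\{p,\,r/(2-r)\}$ and equals the right side of (22).

For $E_+$, replace erasures in $Z$ at random by fair bits, so that the remaining erasure probability is $y=\min\{r,\,p(2-r)\}$. Then $\tilde Y=X$ with probability $(2-r-y)/2$, and
$$E_+\le(1-p)\log\frac{2(1-p)}{2-r-y}+p\log\frac py,$$
where the last term is zero if $p=0$. This again equals the right side of (22), so $E_+\le E_-$. Taking $\rho=r$ shows that $E_-\le r-p<I(X;Y)$. Theorem 3 at $R_I=0$ then gives $E_-\le E_+$. ∎
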